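\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}

\title{The exponents that admit infinitely many geometrically $L^p$-optimal hyperplanes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
A hyperplane is fitted to a finite set spanning $\R^d$ by minimizing the sum of the $p$-th powers of the
euclidean distances, $1<p<\infty$. P\"uttmann found that an equilateral triangle has a continuum of optimal
lines at $p=2$ and, unexpectedly, at $p=4/3$. We classify such exponents for all point sets in all dimensions.

A finite set with infinitely many locally optimal hyperplanes exists if and only if $p=2-2/n$ for an integer
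$n\geq3$, or $p=2$, or $p$ is a rational number larger than $3$. The same classification holds for globally
optimal hyperplanes, except that finitely many of the numbers $2-2/n$ remain undecided.
In the plane, $4/3$ and $2$ are the only such exponents in $(1,3]$.
\end{abstract}

\section{Introduction}
Let $P=\{q_1,\ldots,q_m\}\subset\R^d$, $d\geq2$, be a finite set. We always assume that $P$ is not contained
in a hyperplane. For $1<p<\infty$ we measure how well a hyperplane $H$ fits $P$ by
$$f_p(H):=\sum_{j=1}^m \operatorname{dist}(q_j,H)^p ,$$
where the distance is the geometric (euclidean) one. This is a $C^1$-function on the manifold of affine
hyperplanes. We call its global minima, local minima and critical points {\it optimal}, {\it locally optimal}
and {\it critical} hyperplanes.

\subsection{Motivation}
With vertical distances the fitting problem is strictly convex and has exactly one solution. With geometric
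distances a symmetry of $P$ can force several solutions. Since the symmetry group of $P$ is finite, one may
still hope that the data determine the fit up to finitely many choices.

P\"uttmann \cite{P1} followed the optimal lines of an equilateral triangle through the whole range of $p$.
There are three of them, except at $p=2$ and $p=4/3$, where there is one in every direction. The first
exception is a multiple eigenvalue. The second raises the question whether $4/3$ is an accident of the
triangle or a distinguished exponent of the fitting problem itself.

\subsection{Formulation of the problem}
We ask for which $p$ some finite set has infinitely many optimal, or locally optimal, hyperplanes.
The answer is the set
$$\mathcal E:=\Bigl\{2-\frac2n : n=3,4,5,\ldots\Bigr\}\;\cup\;\{2\}\;\cup\;\{p\in\Q : p>3\}.$$

\begin{theorem}\label{main}
Let $1<p<\infty$.
\begin{itemize}
\item[(a)] There is a finite set in some $\R^d$ with infinitely many locally optimal hyperplanes
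if and only if $p\in\mathcal E$.
\item[(b)] For every $p\in\mathcal E$, with the possible exception of finitely many numbers $2-2/n$ with
$n\geq5$, there is a finite set with infinitely many optimal hyperplanes.
\item[(c)] Let $p\leq3$. There is a finite set in the plane with infinitely many optimal, or locally optimal,
lines if and only if $p=4/3$ or $p=2$.
\end{itemize}
\end{theorem}

Thus $4/3$ is the smallest exceptional exponent in any dimension, and it begins the sequence
$\frac43,\frac32,\frac85,\frac53,\ldots$

\subsection{Sketch of the solution}
In section \ref{sec:red} we show that infinitely many critical hyperplanes yield an analytic curve of them.
Section \ref{sec:abs} excludes the exponents outside $\mathcal E$ by three different arguments. For irrational
$p$ we combine differential algebra with an automorphism of $\C$ that moves $p$. For rational $p<2$ the curve
is algebraic, and the orders of its poles force $p=2-2/n$. For $2<p\leq3$ a concavity argument allows only one
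local minimum for each way of splitting $P$.

The examples follow. In section \ref{sec:simplex} we find a simplex with $n$ vertices for $p=2-2/n$; for $n=3$
it is the equilateral triangle. In section \ref{sec:rat} we construct a centrally symmetric set for each
rational $p>3$. Section \ref{sec:sum} collects the results.

\subsection{Known results}
For $p=2$ the normals of the optimal hyperplanes are the eigenvectors for the least eigenvalue of the
covariance matrix \cite{Pe}. If $p$ is an even integer, all lines through the center of a regular polygon with
more than $p$ vertices are optimal; this is the familiar link between even exponents and spherical designs
\cite{LV}. The only other exceptional exponent in $(1,\infty)$ that we know from the literature is $4/3$
\cite{P1}. The possibility of infinitely many optimal lines is discussed in \cite[section 5.2]{P2}.
For the regular simplex and $p<2$, the fitting problem is dual to a sharp inequality for vectors with sum zero,
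conjectured by Holevo and Utkin \cite{HU} and proved by Zhang \cite{Z}.

We borrow the following ideas. Lemma \ref{lem:ax} is a form of the argument behind Ax's theorem \cite{Ax}.
That theorem has been applied to curves of critical points of Gaussian mixtures by Wang and by Am\'endola and
Rodriguez, see \cite{AR}. The profile $\cos^n$ in section \ref{sec:simplex} is, on the real line, an extremal
function of an inequality of Sz.-Nagy \cite{N}. The convexity used in Lemma \ref{lem:model} is known from
Khintchine's inequality for $p\geq3$ \cite{E}.

\section{Reduction}\label{sec:red}
From now on $p\neq2$ and $s:=p-1$. We write $r^{[s]}:=\operatorname{sign}(r)|r|^s$. Powers and products of
vectors are taken coordinatewise, and $\one:=(1,\ldots,1)$.

To $(\nu,c)\in\R^d\times\R$ we assign the vector $x\in\R^m$ with $x_j=\langle\nu,q_j\rangle-c$. This map is
injective. On its image $V$ we put $Q(x,x'):=\langle\nu,\nu'\rangle$ and $Q(x):=Q(x,x)$. If $\nu\neq0$, the
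hyperplane $H=\{q:\langle\nu,q\rangle=c\}$ satisfies $f_p(H)=\|x\|_p^p/Q(x)^{p/2}$. Define
$$\Phi(x):=\frac1p\|x\|_p^p-\frac12Q(x),\qquad x\in V.$$
The critical points of $\Phi$ are the solutions of
\begin{equation}\label{crit}
\langle x^{[s]},v\rangle=Q(x,v)\quad\text{for all }v\in V.
\end{equation}

\begin{lemma}\label{lem:phi}
Critical hyperplanes correspond bijectively to pairs $\pm x$ of nonzero solutions of (\ref{crit}).
For such a solution
$$E:=\|x\|_p^p=Q(x),\qquad \Phi(x)=\Bigl(\frac1p-\frac12\Bigr)E,\qquad f_p(H)=E^{1-p/2}.$$
If $p>2$, locally optimal hyperplanes give local minima of $\Phi$, and the optimal hyperplanes correspond
exactly to the global minima of $\Phi$.
\end{lemma}
\begin{proof}
The hyperplane is critical if and only if $\langle x^{[s]},\cdot\rangle=\lambda Q(x,\cdot)$ on $V$ with
$\lambda=\|x\|_p^p/Q(x)$. Since $p\ne2$, exactly one positive multiple of $x$ has $\lambda=1$.
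The last statement follows from
$$\min_{r>0}\Phi(rx)=-\Bigl(\frac12-\frac1p\Bigr)f_p(H)^{-2/(p-2)}\quad\text{if }Q(x)>0,$$
and from $\Phi(x)\geq0$ if $Q(x)=0$.
\end{proof}

The real field with exponentiation and restricted analytic functions is o-minimal, and every set definable in
it is a finite union of real analytic cells \cite{DM}.

\begin{lemma}\label{lem:curve}
If there are infinitely many critical hyperplanes, then there is an analytic curve $x(t)$ of nonzero solutions
of (\ref{crit}) with $x'(0)\neq0$ on which every coordinate has constant sign $+$, $-$ or $0$. Along this curve
$E$ is constant, and $\langle x(t)^{[s]},x(t')\rangle$ is symmetric in $t$ and $t'$.
\end{lemma}
\begin{proof}
Infinitely many solutions share one sign vector. The solutions with this sign vector form a definable set,
which contains an analytic cell of positive dimension. The function $\Phi$ is constant on a curve of critical
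points, and $\langle x(t)^{[s]},x(t')\rangle=Q(x(t),x(t'))$.
\end{proof}

For such a curve we number the nonzero coordinates by $j=1,\ldots,r$ and set
\begin{equation}\label{XY}
w_j:=|x_j(0)|^p,\qquad X_j(t):=\frac{x_j(t)}{x_j(0)}=e^{\ell_j(t)},\qquad Y_j(t):=e^{s\ell_j(t)}.
\end{equation}

\section{Finiteness for $p\notin\mathcal E$}\label{sec:abs}
\subsection{Irrational exponents}
Consider a curve as in Lemma \ref{lem:curve}. Let $A\subset\C^r$ be the complex span of the vectors $\ell(t)$,
and let $N_0:=\{(\alpha,s\alpha):\alpha\in A\}$. Let $N\subset\C^{2r}$ be the smallest subspace that contains
$N_0$ and is spanned by rational vectors. A dot denotes the standard bilinear pairing.

Let $F$ be the field of meromorphic germs at $t=0$, and let $\Omega$ be the $F$-vector space of K\"ahler
differentials of $F$ over $\C$. We define an $F$-linear map $\theta:F^{2r}\to\Omega$ by
$$\theta(\lambda):=\sum_{j=1}^r\Bigl(\lambda_j\frac{dX_j}{X_j}+\lambda_{r+j}\frac{dY_j}{Y_j}\Bigr).$$

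\begin{lemma}\label{lem:ax}
If $\lambda\in F^{2r}$ satisfies $\theta(\lambda)=0$ and $\lambda\cdot N_0=0$, then $\lambda\cdot N=0$.
\end{lemma}
\begin{proof}
Write $\lambda=\sum_\mu g_\mu\lambda^\mu$ with $\lambda^\mu\in\C^{2r}$ and with $g_\mu\in F$ linearly
independent over $\C$. Then $\lambda^\mu\cdot N_0=0$ for all $\mu$. The derivation $d/dt$ acts on $\Omega$ by
$\mathcal L(f\,dg)=f'\,dg+f\,d(g')$. Since $\mathcal L(df/f)=d(f'/f)$, we have
$\mathcal L\theta(\lambda^\mu)=d\bigl(\lambda^\mu\cdot(\ell',s\ell')\bigr)=0$.
Applying $\mathcal L$ repeatedly to $\theta(\lambda)=0$ gives $\sum_\mu g_\mu^{(i)}\theta(\lambda^\mu)=0$ for
all $i\geq0$. The Wronskian of the $g_\mu$ is not zero, so $\theta(\lambda^\mu)=0$ for all $\mu$.
We may therefore assume $\lambda\in\C^{2r}$.

In characteristic zero the relation $\theta(\lambda)=0$ already holds among the differentials of the subfield
$\C(X,Y)$. Take a smooth projective variety with this function field. For a prime divisor $D$ let
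$o_D\in\Z^{2r}$ be the vector of the orders of $X_1,\ldots,Y_r$ along $D$. Taking residues gives
$\lambda\cdot o_D=0$.

Suppose that an integer vector is orthogonal to all $o_D$. The corresponding monomial in $X,Y$ has neither
zeros nor poles, so it is constant. Since $\ell(0)=0$, the vector is orthogonal to $N_0$. Hence the span of
the $o_D$ contains $N_0$, and therefore it contains $N$.
\end{proof}

\begin{theorem}\label{thm:irr}
If $p$ is irrational, every finite set has only finitely many critical hyperplanes.
\end{theorem}
\begin{proof}
Otherwise take a curve as above and put $C_j:=w_jX_jY_j$. By Lemma \ref{lem:curve} the complex span $\Lambda$
of the vectors $(X(t),Y(t))$ is isotropic for the alternating form $\sum_j w_j(X_j\tilde Y_j-Y_j\tilde X_j)$.
Since $(X,Y)\in\Lambda\otimes F$ and $(dX,dY)\in\Lambda\otimes\Omega$, we get
$\sum w_jX_j\,dY_j=\sum w_jY_j\,dX_j$. The sum of the two sides is $d\sum C_j=dE=0$, so both vanish.
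Thus Lemma \ref{lem:ax} applies to $\lambda=(-sC,C)$ and gives
\begin{equation}\label{first}
(-sC,C)\cdot N=0 .
\end{equation}

Choose a field automorphism $\sigma$ of $\C$ with $\sigma(s)\neq s$. Then $B:=\sigma(A)$ is a subspace of
dimension $k:=\dim A\geq1$. The space $N$ is stable under $\sigma$ and under complex conjugation. Hence
\begin{equation}\label{conj}
(\gamma,\sigma(s)\gamma)\in N\quad\text{and}\quad
\bigl(\bar\gamma,\overline{\sigma(s)}\,\bar\gamma\bigr)\in N\qquad\text{for all }\gamma\in B .
\end{equation}
Inserting the first vector in (\ref{first}) shows that $\sum_j\gamma_jC_j=0$ for all $\gamma\in B$.

For $\beta\in B\otimes F$ put $\lambda_\beta:=(\beta C,\beta C)$. We apply $d$ and $d/dt$ to the identities
just found and form $F$-linear combinations. This gives
$$\theta(\lambda_\beta)=\sum_j\beta_j\,dC_j=0,\qquad \lambda_\beta\cdot(\ell',s\ell')=\sum_j\beta_jC_j'=0 .$$
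So the pairing $(\beta,v)\mapsto\lambda_\beta\cdot v$ between the $k$-dimensional spaces $B\otimes F$ and
$N_0\otimes F$ is degenerate, because $\ell'\neq0$. Consequently some $\beta\neq0$ has
$\lambda_\beta\cdot N_0=0$, and Lemma \ref{lem:ax} yields $\lambda_\beta\cdot N=0$.

Since $\sigma(s)\neq-1$, the second vector in (\ref{conj}) now gives $\sum_jC_j\beta_j\bar\gamma_j=0$ for all
$\gamma\in B$. Evaluate this at a small real $t$ where $\beta(t)$ is defined and nonzero, and take
$\gamma=\beta(t)$. We obtain $\sum_jC_j(t)|\beta_j(t)|^2=0$, although all $C_j(t)$ are positive.
\end{proof}

\subsection{The range $1<p<2$}
\begin{theorem}\label{thm:small}
Let $1<p<2$. If $P$ has infinitely many critical hyperplanes, then $p=2-2/n$ for an integer $n\geq3$.
If in addition $d=2$, then $p=4/3$.
\end{theorem}
\begin{proof}
By Theorem \ref{thm:irr} we have $s=a/b$ with integers $0<a<b$. Put $y:=x^{[s]}$. Equation (\ref{crit}) implies
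$\nu=\sum_j y_jq_j$. With the Gram matrix $G=(\langle q_i,q_j\rangle)$ we get $x=Gy-c\one$ and $E=y\cdot Gy$.
Along the curve of Lemma \ref{lem:curve} we can write $x_j=e_ju_j^b$ and $y_j=e_ju_j^a$ with $u_j\geq0$ and
fixed signs $e_j=\pm1$. Hence the polynomial system
\begin{equation}\label{poly}
e\,u^b=G(e\,u^a)-c\one,\qquad (e\,u^a)\cdot G(e\,u^a)=E
\end{equation}
has infinitely many solutions $(u,c)\in\C^{m+1}$. Its solution set contains an affine algebraic curve. A branch
of this curve at infinity is a solution in convergent Laurent series in a variable $\tau$, at least one of which
has a pole.

By (\ref{poly}) some $u_j$ has a pole. Let $\mu>0$ be the largest pole order of the $u_j$. Since $a<b$, the pole
order of $c$ is $b\mu$. So $-c=\rho^b$ for a Laurent series $\rho$ with a pole of order $\mu$. The vector
$v:=u/\rho$ is holomorphic, $z:=\rho^{a-b}$ has a zero of order $(b-a)\mu$, and
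$$e\,v^b=\one+z\,G(e\,v^a),\qquad (e\,v^a)\cdot G(e\,v^a)=E\rho^{-2a}.$$
At $\tau=0$ all coordinates of $v$ are nonzero. By the implicit function theorem, the first equation makes $v$
a holomorphic function of $z$. Then $E\rho^{-2a}$ is a holomorphic function of $z$ too. If it vanishes to order
$k$ at $z=0$, then $2a\mu=k(b-a)\mu$. Thus $k\geq1$, $s=k/(k+2)$ and $p=2-2/(k+2)$.

Now let $d=2$. It suffices to show $s<1/2$. We use (\ref{XY}) and give $\R^r$ the inner product
$(v,v'):=\sum w_jv_jv_j'$. Let $W\subset\R^r$ consist of the vectors $(v_j/x_j(0))_{j\leq r}$, where $v\in V$
and $v_j=0$ for $j>r$. Let $\Pi$ be the orthogonal projection onto $W$, and let $T$ be the symmetric operator on
$W$ that represents $Q$. It has rank at most $2$, and (\ref{crit}) gives $TX=\Pi X^s$.

Put $Z:=X'(0)\neq0$ and $U:=X''(0)$. The derivatives of order $0,1,2$ at $t=0$ are
$$T\one=\one,\qquad TZ=sZ,\qquad (s-T)U=s(1-s)\,\Pi Z^2 .$$
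The third derivative, paired with $Z$, gives $3(Z^2,U)=(2-s)\|Z^2\|^2$.
By the rank bound, the only possible eigenvalues of $s-T$ are $s-1$, $0$ and $s$. Each of them satisfies
$\lambda\leq\lambda^2/s$, the first one strictly. Moreover $(U,\one)\neq0$, because $(Z^2,\one)>0$. Hence
$$s(1-s)(Z^2,U)=(U,(s-T)U)<\frac1s\|(s-T)U\|^2\leq s(1-s)^2\|Z^2\|^2 .$$
It follows that $2-s<3(1-s)$, that is, $s<1/2$.
\end{proof}

\subsection{The range $2<p\leq3$}
\begin{theorem}\label{thm:mid}
If $2<p\leq3$, then $P$ has at most $\sum_{i=0}^d\binom{m-1}{i}$ locally optimal hyperplanes.
\end{theorem}
\begin{proof}
Suppose that $x$ and $x+v$, $v\neq0$, are local minima of $\Phi$ in the same closed orthant of $\R^m$.
The function $\varphi(t):=\Phi(x+tv)$ has
$$\varphi''(t)=s\sum_j|x_j+tv_j|^{p-2}v_j^2-Q(v).$$
This is concave on $[0,1]$ and nonnegative at both ends, and its integral is $\varphi'(1)-\varphi'(0)=0$.
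So $\varphi$ is constant on $[0,1]$. For small $t>0$ the point $x+tv$ is then also a local minimum of $\Phi$.
At critical points $\Phi=(\frac1p-\frac12)Q$, so $Q(x+tv)$ is constant for these $t$. Thus $Q(v)=0$ and
$\varphi''(1/2)>0$, a contradiction.

The $m$ hyperplanes $x_j=0$ cut the $(d+1)$-dimensional space $V$ into at most $2\sum_{i=0}^d\binom{m-1}{i}$
chambers (Schl\"afli's bound). The closure of each contains at most one local minimum of $\Phi$, and each
locally optimal hyperplane gives two.
\end{proof}

\section{Simplices for $p=2-2/n$}\label{sec:simplex}
\subsection{A curve of locally optimal hyperplanes}
Let $n\geq3$, $p=2-2/n$ and $\phi_j:=\pi j/n$. We regard $x\in\R^n$ as a sequence with $x_{j+n}=(-1)^nx_j$.
The sequences $(e^{ik\phi_j})_j$ with $-n<k\leq n$ and $k\equiv n \pmod 2$ form an orthogonal basis of $\C^n$.
Let $L$ be the real symmetric matrix that acts on them with the eigenvalues
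$$\frac{n^2-k^2}{n(n-1)} .$$
If $g(\phi)$ is a form of degree $n$ in $\cos\phi$ and $\sin\phi$, then $L$ maps the values of $g$ at the
$\phi_j$ to the values of $(g''+n^2g)/(n(n-1))$.

Put $S:=\operatorname{diag}((-1)^j)$. The matrix $SLS$ is positive semidefinite with kernel $\R\one$. Its
pseudoinverse $G$ is the Gram matrix of the vertex set $P_n=\{q_1,\ldots,q_n\}$ of a simplex in $\R^{n-1}$:
$$\langle q_i,q_j\rangle=\frac{n-1}{4}\sum_{l=1}^{n-1}\frac{\cos(2\pi l(i-j)/n)}{l(n-l)} .$$
The set $P_3$ is an equilateral triangle. Up to scale, $P_4$ is the tetrahedron with two opposite edges of
length $\sqrt8$ and four edges of length $\sqrt7$.

Here $V=\R^n$. For $\nu=\sum y_jq_j$ we have $x=Gy-c\one$ and $Q(x)=\langle y,Gy\rangle=\langle x,SLSx\rangle$.
We replace $x$ by $Sx$ for the rest of this section. Then $Q(x)=\langle x,Lx\rangle$, and (\ref{crit}) becomes
\begin{equation}\label{EL}
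Lx=x^{[s]},\qquad s=\frac{n-2}{n}.
\end{equation}
Since $(\cos^n)''+n^2\cos^n=n(n-1)\cos^{n-2}$, equation (\ref{EL}) has the closed curve of solutions
$$x_j(t):=\cos^n(\phi_j-t),\qquad t\in\R .$$
We denote the corresponding hyperplanes by $H_t$. They all have the same value of $f_p$.

\begin{lemma}\label{lem:loc}
If $H_t$ contains no point of $P_n$, then it is locally optimal. In particular, $P_n$ has infinitely many
locally optimal hyperplanes.
\end{lemma}
\begin{proof}
Put $u_j:=\cos(\phi_j-t)\neq0$, $z_j:=\sin(\phi_j-t)$ and $R:=\operatorname{diag}(u_j^2)$. The vectors
$b_l:=u^lz^{n-l}$, $1\leq l\leq n$, form a basis of $\R^n$, because a nonzero form of degree $n-1$ cannot vanish
on $n$ lines. On forms of degree $n$ the operator $g\mapsto g''+n^2g$ is the Laplacian of the plane. Hence
$$n(n-1)\,RLb_l=l(l-1)\,b_l+(n-l)(n-l-1)\,b_{l+2}.$$
So $RL$ has the eigenvalue $1$ at $x(t)$, the eigenvalue $s$ at $x'(t)\neq0$, and the eigenvalues
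$l(l-1)/(n(n-1))<s$ for $l\leq n-2$. Let $W$ be the sum of these last eigenspaces.

The operator $RL$ is self-adjoint for the inner product $\langle R^{-1}\cdot,\cdot\rangle$. Thus every $v\in W$
satisfies $Q(x(t),v)=\langle x(t)^{[s]},v\rangle=0$. Consequently the Hessian of $\|x\|_p^p/Q(x)^{p/2}$ at $x(t)$,
restricted to $W$, is a positive multiple of $s\langle R^{-1}v,v\rangle-\langle v,Lv\rangle$. This is positive
definite. The map $(\lambda,t',v)\mapsto\lambda(x(t')+v)$, $v\in W$, provides coordinates near $x(t)$. In these
coordinates $f_p$ is convex in $v$, and it is critical and constant on $v=0$. The assertion follows.
\end{proof}

\subsection{Global minimum for $n=3$ and $n=4$}
\begin{lemma}\label{lem:34}
For $n=3$ and $n=4$ all hyperplanes $H_t$ are optimal.
\end{lemma}
\begin{proof}
Let $p^*:=p/(p-1)$. The operators $L^{1/2}:\ell_p\to\ell_2$ and $L^{1/2}:\ell_2\to\ell_{p^*}$ have the same norm.
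Hence
$$\max_{x\ne0}\frac{\langle x,Lx\rangle}{\|x\|_p^2}
=\max_{0\neq y\in\operatorname{im}L}\frac{\|y\|_{p^*}^2}{\langle y,L^{-1}y\rangle}.$$
At $x=x(t)$ and $y=Lx(t)$ both quotients equal $E^{1-2/p}$. So it suffices to show that $Lx(t)$ maximizes the
second quotient.

For $n=3$ we have $p^*=4$, and $\operatorname{im}L$ consists of the multiples of the vectors $Lx(t)$. The
quotient is therefore constant.

For $n=4$ we have $p^*=3$, $y=(\beta+u,\beta+v,\beta-u,\beta-v)$ and
$\langle y,L^{-1}y\rangle=3\beta^2+2r^2$, where $r:=\sqrt{u^2+v^2}$. The vectors $Lx(t)$ have $r=\beta$.
By homogeneity and continuity we may assume $\beta=1$. The function $k(z):=|1+\sqrt z|^3+|1-\sqrt z|^3$ equals
$2+6z$ on $[0,1]$ and $2z^{3/2}+6z^{1/2}$ on $[1,\infty)$. It is convex, so
$$\|y\|_3^3=k(u^2)+k(v^2)\leq2+k(r^2),$$
with equality for $r\leq1$. The derivative of $(2+k(r^2))(3+2r^2)^{-3/2}$ has the sign of $r(1-r^2)$ for
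$r\leq1$ and the sign of $(1-r)(3+r)$ for $r\geq1$. Thus the maximum is attained at $r=1$.
\end{proof}

\subsection{Global minimum for large $n$}
We pass to a continuum limit. Put $h:=\pi/\sqrt n$ and $\xi_j:=jh$ for $-n/2<j\leq n/2$. We write
$\langle v,v'\rangle_h:=h\sum v_jv_j'$ and identify a vector with its piecewise linear interpolant at the
nodes $\xi_j$. The matrix $D:=n-(n-1)L$ has the eigenvalues $k^2/n\geq0$. Constants $C$ do not depend on $n$.

\begin{lemma}\label{lem:comp}
We have $\max_j v_j^2\leq C(\|v\|_h^2+\langle v,Dv\rangle_h)$. Suppose that the right side is bounded for a
sequence of vectors $v$ with $n\to\infty$. Then the sequence is uniformly equicontinuous, and a subsequence
converges locally uniformly to some $\psi\in H^1(\R)$. If also $Dv\to\eta$ locally uniformly, then
$-\psi''=\eta$.
\end{lemma}
\begin{proof}
Let $(\Delta v)_j:=(v_{j+1}-2v_j+v_{j-1})/h^2$. With $\vartheta=k\pi/n\in[-\pi,\pi]$, the eigenvalues of $D$ and
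$-\Delta$ on our basis are $\vartheta^2/h^2$ and $4\sin^2(\vartheta/2)/h^2$. Hence these commuting operators
satisfy $0\leq D+\Delta\leq Ch^2\Delta^2$. By the first inequality, $\|v\|_h^2+\langle v,Dv\rangle_h$ bounds the
squared $H^1$-norm of the interpolant. This proves all assertions but the last. By the second inequality,
$\|D\chi+\chi''\|_h\to0$ for $\chi\in C_c^\infty(\R)$. So we can pass to the limit in
$\langle v,D\chi\rangle_h=\langle Dv,\chi\rangle_h$.
\end{proof}

\begin{theorem}\label{thm:large}
For all sufficiently large $n$, the optimal hyperplanes of $P_n$ at $p=2-2/n$ are exactly the $H_t$.
\end{theorem}
\begin{proof}
Suppose that, for a sequence $n\to\infty$, an optimal hyperplane is given by a solution $x$ of (\ref{EL})
different from all $\pm x(t)$. We pass to subsequences freely. After a shift of the index and a change of sign,
$x_0=M:=\max|x_j|$. Since $p<2$, Lemma \ref{lem:phi} and optimality give
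\begin{equation}\label{mass}
h\sum_j|x_j|^p\leq h\sum_j\cos^{2n-2}(\xi_j/\sqrt n)\longrightarrow\int_\R e^{-\xi^2}\,d\xi .
\end{equation}
Equation (\ref{EL}) reads $Dx=g_n(x)$, where
$$g_n(r):=nr-(n-1)r^{[s]}=r^{[s]}\bigl(1+n(|r|^{2/n}-1)\bigr).$$
On bounded sets $g_n$ converges uniformly to $r(1+\log r^2)$.

{\it The limit of $x$.} We have
$$0\leq\langle x,Dx\rangle_h\leq\bigl(1+n(M^{2/n}-1)\bigr)\,h\sum_j|x_j|^p .$$
This shows $M\geq(1-1/n)^{n/2}\geq1/2$. Since $n(M^{2/n}-1)\leq2(M-1)$, it also shows
$\langle x,Dx\rangle_h\leq CM$. Moreover $\|x\|_h^2\leq CM^{2/n}\leq 2CM$. Lemma \ref{lem:comp} gives
$M^2\leq CM$, so all these quantities are bounded. Thus $x$ converges locally uniformly to some
$\psi\in H^1(\R)$ with
$$-\psi''=\psi(1+\log\psi^2),\qquad\psi(0)=\max|\psi|\geq1/2 .$$
The quantity $\psi'^2+\psi^2\log\psi^2$ is constant, and the constant is $0$ because $\psi\in H^1(\R)$.
So $\psi(0)=1$ and $\psi'(0)=0$, which gives $\psi(\xi)=e^{-\xi^2/2}$.

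The integral of $\psi^2$ exhausts the bound (\ref{mass}). Together with equicontinuity this implies
\begin{equation}\label{tail}
\lim_{A\to\infty}\ \limsup_{n\to\infty}\ \max_{|\xi_j|\geq A}|x_j|=0 .
\end{equation}

{\it Comparison with the curve.} The function $\cos^n((\xi-\tau)/\sqrt n)$ converges to $\psi(\xi-\tau)$ locally
uniformly in $(\xi,\tau)$, and $\psi'(1)\neq0$. By the intermediate value theorem there are $\tau_n\to0$ such that
$\tilde x:=x(\tau_n/\sqrt n)$ agrees with $x$ at a node nearest to $\xi=1$. The vectors $\tilde x$ also converge
to $\psi$ and satisfy (\ref{tail}).

Put $v:=(x-\tilde x)/\|x-\tilde x\|_h$. Then $Dv=Uv$, where $U_j$ is the mean of $g_n'$ between $x_j$ and
$\tilde x_j$. If $x_j=\tilde x_j=0$, we set $U_j:=-1$. We have
$$g_n'(r)=n-\frac{(n-1)(n-2)}{n}|r|^{-2/n}\leq3+\frac{(n-1)(n-2)}{n^2}\log r^2 .$$
Thus $U\leq C$, and $U\to3+\log\psi^2=3-\xi^2$ locally uniformly. By (\ref{tail}) there is an $A$ such that
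$U_j\leq-1$ for $|\xi_j|\geq A$ and large $n$. Therefore
$$0\leq\langle v,Dv\rangle_h=\langle v,Uv\rangle_h\leq(C+1)\,h\sum_{|\xi_j|<A}v_j^2-1\leq C .$$
So Lemma \ref{lem:comp} applies to $v$, and the limit $\omega\in H^1(\R)$ is not zero. It satisfies
$-\omega''+\xi^2\omega=3\omega$. Hence it is a nonzero multiple of the Hermite function $\xi e^{-\xi^2/2}$.
But $\omega(1)=0$ by the choice of $\tau_n$, a contradiction.

So every optimal hyperplane is one of the $H_t$. An optimal hyperplane exists and $f_p(H_t)$ is constant, so
all $H_t$ are optimal.
\end{proof}

\section{Symmetric sets for rational $p>3$}\label{sec:rat}
Let $s=a/b$ with positive integers $a>2b$. Let $\mathcal U$ be the set of strictly positive trigonometric
polynomials of degree at most $5$. If $u\in\mathcal U$ and $g=u^b$, then $g$, $g^s=u^a$ and $g^p=u^{a+b}$ are all
trigonometric polynomials. Our curve of optimal hyperplanes will come from the simultaneous translates of
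finitely many such functions $g$.

\subsection{Construction}
For $u\in\mathcal U$ we define, in terms of Fourier coefficients,
$$\kappa_k(u):=\operatorname{Re}\Bigl(\widehat{u^b}(k)\,\overline{\widehat{u^a}(k)}\Bigr),\qquad
\kappa(u):=(\kappa_k(u))_{2\leq k\leq5b}\in\R^{5b-1}.$$

\begin{lemma}\label{lem:cone}
The convex cone generated by $\kappa(\mathcal U)$ is $\R^{5b-1}$.
\end{lemma}
\begin{proof}
Otherwise there is a real vector $\lambda\neq0$ with $\sum_k\lambda_k\kappa_k\geq0$ on $\mathcal U$. Let $k$ be
the least index with $\lambda_k\neq0$. For $\zeta\in\C^5$ let $A(\zeta)$ and $B(\zeta)$ be the coefficients of
$z^k$ in the $a$-th and $b$-th powers of $1+\zeta_1z+\ldots+\zeta_5z^5$. Insert
$$u=1+2\operatorname{Re}\sum_{l=1}^5\tau^l\zeta_le^{il\phi},\qquad\tau\to0 .$$
Then $\kappa_k(u)=\tau^{2k}\operatorname{Re}(B\bar A)+O(\tau^{2k+2})$, and $\kappa_l(u)=O(\tau^{2k+2})$ for $l>k$.
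Hence $\lambda_k\operatorname{Re}(B\bar A)\geq0$ on $\C^5$. So the rational function $B/A$ takes its values in a
half-plane and must be constant.

Put $j:=\lceil k/5\rceil$. Then $j\leq b$ and $j+1\leq\min(k,a)$, so $A$ contains monomials of degree $j$ and of
degree $j+1$. For a monomial of degree $i$, the coefficient in $B$ divided by the coefficient in $A$ is
$\binom bi/\binom ai$. This ratio is positive for $i=j$, and it is multiplied by $(b-j)/(a-j)<1$ on passing to
$i=j+1$. Thus $B/A$ is not constant.
\end{proof}

We fix $u_1,\ldots,u_r\in\mathcal U$ such that the $\kappa(u_i)$ generate $\R^{5b-1}$ as a convex cone. We include
$2+\cos\phi$ among them. Then every frequency $|k|\leq5b$ occurs in some $u_i^b$, and there are numbers $w_i^0>0$
with $\sum w_i^0\kappa(u_i)=0$. For small $\eps>0$ set
$$u_\eps:=\sum_{l=0}^5\binom{1/b}{l}(\eps\cos\phi)^l\in\mathcal U,\qquad\text{so that}\qquad
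u_\eps^b=1+\eps\cos\phi+O(\eps^6).$$
Then $\kappa(u_\eps)=O(\eps^6)$. Since the $\kappa(u_i)$ span $\R^{5b-1}$, we can choose positive numbers
$w_i=\eps^5w_i^0+O(\eps^6)$ with
\begin{equation}\label{weights}
\kappa_k(u_\eps)+\sum_iw_i\kappa_k(u_i)=\eps^6\qquad(2\leq k\leq5b).
\end{equation}

Let $\mathcal F$ be the following list of functions $g$ with weights $w(g)$:
\begin{itemize}
\item the constant $1$, with the weight $W$ of Lemma \ref{lem:model} below;
\item the function $u_\eps^b$, with weight $1$;
\item the functions $u_i(\phi)^b$ and $u_i(-\phi)^b$, each with weight $w_i/2$.
\end{itemize}
The list is invariant under $\phi\mapsto-\phi$. So the numbers
$$K_k:=\sum_{g\in\mathcal F}w(g)\,\hat g(k)\,\overline{\widehat{g^s}(k)},\qquad|k|\leq5b,$$
are real, and $K_{-k}=K_k$. They are positive for small $\eps$: clearly $K_0>0$, further
$K_1=s\eps^2/4+O(\eps^3)$, and $K_k=\eps^6$ for $k\geq2$.

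Let $\Gamma$ be the real vector space of complex sequences $(\gamma_k)_{|k|\leq5b}$ with
$\gamma_{-k}=\bar\gamma_k$. We write $\gamma*g:=\sum_k\gamma_k\hat g(k)e^{ik\phi}$. Fix an even integer $M>5(a+b)$,
and let $\mathcal A_t$ be the average over the $M$ angles $t+2\pi j/M$. On trigonometric polynomials of degree less
than $M$ it equals the mean over the circle. Define
$$\Phi_t(\gamma):=\frac1p\sum_{g\in\mathcal F}w(g)\,\mathcal A_t|\gamma*g|^p-\frac12\sum_kK_k|\gamma_k|^2 .$$
The value $\Phi_t(\one)$ does not depend on $t$. Moreover
$\sum_g w(g)\,\mathcal A_t[g^s\,(\eta*g)]=\sum_kK_k\eta_k$ for all $\eta\in\Gamma$. With $\delta:=\gamma-\one$ this
gives
\begin{equation}\label{split}
\Phi_t(\gamma)-\Phi_t(\one)=\sum_{g\in\mathcal F}w(g)J(g),
\end{equation}
where
\begin{align*}
J(g)&:=I(g)-\frac12\,\mathcal A_t\bigl[g^s\,((\delta\bar\delta)*g)\bigr],\\
I(g)&:=\mathcal A_t\Bigl[\frac1p|g+\delta*g|^p-\frac1pg^p-g^s\,(\delta*g)\Bigr].
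\end{align*}

\subsection{Global minimum}
The positive constants $c_0$ and $C$ may change from line to line. They do not depend on $\eps$, $t$ or $\gamma$.

\begin{lemma}\label{lem:model}
There is a constant $W>0$ such that
$$W J(1)+J(1+\eps\cos\phi)\geq c_0\,\eps^4(\delta_0^2+\delta_1^2)$$
for all $t$, all $0<\eps\leq1/2$ and all $\gamma\in\Gamma$ with $\gamma_0,\gamma_1\in[0,\infty)$.
\end{lemma}
\begin{proof}
Put $\alpha:=\gamma_0$, $\sigma:=\eps\gamma_1$ and $F(\alpha,\sigma):=\frac1p\mathcal A_t|\alpha+\sigma\cos\phi|^p$.
The function $F$ is $C^3$, and it is even in $\sigma$ because $M$ is even. So $k_0:=F_\alpha(1,\eps)$ and
$k_1:=F_\sigma(1,\eps)/\eps$ are bounded. The function
$$\Theta(\alpha,\sigma):=F(\alpha,\sigma)-\frac12k_0\alpha^2-\frac12k_1\sigma^2$$
is critical at $(1,\eps)$, and $J(1+\eps\cos\phi)=\Theta(\alpha,\sigma)-\Theta(1,\eps)$.
Since $pF\geq(\alpha^2+\sigma^2/2)^{p/2}$, there is a constant $R\geq1$ such that this difference is at least
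$\sigma^2\geq\eps^2\delta_1^2$ whenever $\sigma\geq R$.

Now let $\sigma\leq R$. The function $\chi(z):=|1+\sqrt z|^p+|1-\sqrt z|^p$ satisfies
$$\chi''(z)=\frac{p(p-1)(p-2)}{4\sqrt z}\int_0^1\vartheta
\Bigl((1+\vartheta\sqrt z)^{p-3}-(1-\vartheta\sqrt z)^{[p-3]}\Bigr)d\vartheta .$$
As $p>3$, this is positive and has a positive limit at $z=0$. Since
$F(1,\sqrt z)=\frac1{2p}\mathcal A_t\chi(z\cos^2\phi)$ and $\mathcal A_t\cos^4\phi=3/8$, the function
$z\mapsto\Theta(1,\sqrt z)$ has second derivative at least $c_0$ on $(0,R^2]$. Therefore
$$\Theta(1,\sigma)-\Theta(1,\eps)\geq c_0(\sigma^2-\eps^2)^2 .$$
The function $\Theta_\alpha(1,\cdot)$ is even and $C^2$ and vanishes at $\eps$. So
$|\Theta_\alpha(1,\sigma)|\leq C|\sigma^2-\eps^2|$. Finally $\Theta_{\alpha\alpha}\geq-k_0$. Taylor's formula in
$\alpha$ now gives
$$\Theta(\alpha,\sigma)-\Theta(1,\eps)\geq c_0(\sigma^2-\eps^2)^2-C|\delta_0||\sigma^2-\eps^2|-C\delta_0^2 .$$
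Note that $(\sigma^2-\eps^2)^2\geq\eps^4\delta_1^2$.

In both cases we obtain $J(1+\eps\cos\phi)\geq c_0\eps^4\delta_1^2-C\delta_0^2$. On the other hand,
$J(1)=(\alpha^p-1)/p-(\alpha^2-1)/2\geq c_0\delta_0^2$ for $\alpha\geq0$. So any large $W$ will do.
\end{proof}

\begin{lemma}\label{lem:min}
For small $\eps$, the global minima of $\Phi_0$ on $\Gamma$ are exactly the sequences $\pm(e^{ikt})_k$, $t\in\R$.
\end{lemma}
\begin{proof}
Every element of $\Gamma$ has the form $\pm(e^{ikt}\gamma_k)_k$ with $\gamma_0,\gamma_1\geq0$, and there $\Phi_0$
takes the value $\Phi_t(\gamma)$. So it suffices to show that (\ref{split}) is positive for such $\gamma$ if
$\delta\neq0$. Put $\|\delta\|^2:=\sum|\delta_k|^2$ and $\varrho:=\|\delta\|^2+\|\delta\|^p$.

By Taylor's formula,
$$I(g)=s\,\mathcal A_t\Bigl[(\delta*g)^2\int_0^1(1-\vartheta)\,|g+\vartheta\,\delta*g|^{p-2}\,d\vartheta\Bigr].$$
Since $p-2>1$, the function $J$ is therefore Lipschitz in $g$ with constant $C\varrho$ on bounded sets of positive
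trigonometric polynomials of degree at most $5b$. By Lemma \ref{lem:model}, the first two members of $\mathcal F$
contribute to (\ref{split}) at least
\begin{equation}\label{partA}
c_0\eps^4(\delta_0^2+\delta_1^2)-C\eps^6\varrho .
\end{equation}

The other members of $\mathcal F$ are fixed positive functions. The inequality
$|1+z|^p-1-pz\geq c_0(z^2+|z|^p)$ gives
$I(g)\geq c_0\,\mathcal A_t[(\delta*g)^2+|\delta*g|^p]$ for them. Every frequency occurs in one of them, so by
Parseval's identity and Jensen's inequality the sum of their $I(g)$ is at least $c_0\varrho$. Their weights are at
least $c_0\eps^5$. The remaining terms of their $J(g)$, with the weights, add up to
$$-\frac12\sum_k|\delta_k|^2\sum_iw_i\kappa_k(u_i).$$
The inner sum is $O(\eps^5)$ for $|k|\leq1$. By (\ref{weights}) it is $O(\eps^6)$ for $|k|\geq2$. Hence these
members contribute at least
\begin{equation}\label{partB}
c_0\eps^5\varrho-C\eps^5(\delta_0^2+\delta_1^2)-C\eps^6\varrho .
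\end{equation}
For small $\eps$ the sum of (\ref{partA}) and (\ref{partB}) is at least $c_0\eps^5\varrho/2$.
\end{proof}

\begin{theorem}\label{thm:rat}
Let $p>3$ be rational with denominator $b$. There is a finite centrally symmetric set in $\R^{10b+1}$ whose
optimal hyperplanes form a simple closed curve.
\end{theorem}
\begin{proof}
Fix a small $\eps$. The form $\sum K_k|\gamma_k|^2$ makes $\Gamma$ a euclidean space of dimension $10b+1$.
Each linear functional
$$\gamma\mapsto\Bigl(\frac{w(g)}{2M}\Bigr)^{1/p}(\gamma*g)(2\pi j/M),\qquad g\in\mathcal F,\quad 1\leq j\leq M,$$
is the inner product with a vector. These vectors span $\Gamma$, since every frequency occurs in $\mathcal F$.
We discard zero vectors. As long as two vectors $\lambda_1q$ and $\lambda_2q$ are proportional, we replace them by
$(|\lambda_1|^p+|\lambda_2|^p)^{1/p}q$. Let $P$ consist of the remaining vectors and their negatives. Its points
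are distinct.

For this set, the function $\Phi$ of section \ref{sec:red} takes the value $\Phi_0(\gamma)$ at
$(\nu,c)=(\gamma,0)$. It is even and strictly convex in $c$, so its global minima have $c=0$. By Lemmas
\ref{lem:phi} and \ref{lem:min}, the optimal hyperplanes are those through the origin with the normal vectors
$(e^{ikt})_k$, $0\leq t<2\pi$. They are pairwise distinct.
\end{proof}

\section{Summary}\label{sec:sum}
The following cases together prove Theorem \ref{main}.

\subsection{$1<p<2$}
If $p$ is not of the form $2-2/n$, every finite set has finitely many critical hyperplanes. In the plane this
holds for all $p\neq4/3$ in this range (Theorem \ref{thm:small}). For $p=2-2/n$ the simplex $P_n$ has infinitely
many locally optimal hyperplanes (Lemma \ref{lem:loc}). They are optimal for $n=3$, for $n=4$ and for all large
$n$ (Lemma \ref{lem:34} and Theorem \ref{thm:large}). We expect that they are optimal for every $n$. We have not
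proved this, and our argument gives no explicit threshold.

\subsection{$2\leq p\leq3$}
For $p=2$ all lines through the center of an equilateral triangle are optimal \cite{P1}. For $2<p\leq3$ a set of
$m$ points in $\R^d$ has at most $\sum_{i\leq d}\binom{m-1}{i}$ locally optimal hyperplanes
(Theorem \ref{thm:mid}).

\subsection{$p>3$}
For irrational $p$ every finite set has finitely many critical hyperplanes (Theorem \ref{thm:irr}). For every
rational $p$ some finite set has a closed curve of optimal hyperplanes (Theorem \ref{thm:rat}). The dimension of
our example grows with the denominator of $p$. We have not determined which of these exponents occur in a fixed
dimension.

\subsection{Dependence on $p$}
Although $\mathcal E$ is dense in $(3,\infty)$, every single point set behaves qualitatively like the triangle
of \cite{P1} as $p$ varies.

\begin{cor}
For every $m$ there are a finite set $\mathcal E_m\subset\mathcal E$ and an integer $N_m$ such that, for
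$p\notin\mathcal E_m$, every set of $m$ points has at most $N_m$ locally optimal hyperplanes. For fixed $P$,
finitely many exponents cut $(1,\infty)$ into intervals on each of which the optimal hyperplanes are given by
finitely many analytic functions of $p$.
\end{cor}
\begin{proof}
We have $d<m$. For each $d$, the locally optimal hyperplanes form a definable family with parameters $(P,p)$.
By o-minimality there is an $N_m$ such that every member with more than $N_m$ elements is infinite. So the set
$\mathcal E_m$ of exponents for which some member is infinite is definable. It is contained in $\mathcal E$ by
Theorem \ref{main}. Hence it contains no interval, and it is finite. The second statement follows from an analytic
cell decomposition of the set of pairs $(p,H)$ with $p\notin\mathcal E_m$ and $H$ optimal, since this set has
finite fibres over the $p$-axis.
\end{proof}

\end{document}
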